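# Hedged FDML: Minimax Optimal Asynchronous Learning for Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature distributed machine learning (FDML), several parties hold different features of the same samples and train a joint model by exchanging only local predictions. Hu, Niu, Yang and Zhou proved that asynchronous SGD for this problem has average regret $O(\sqrt{\nu/T})$ for every order of the samples, where $\nu$ bounds the age of the predictions in use. They assume bounded iterates and bounded gradients.

We remove both assumptions and take staleness out of the leading term. Our algorithm uses the same architecture and downloads one extra scalar per iteration. If the parties stay within $\tau$ iterations of each other, its average regret on every sequence of smooth convex losses is at most
$$\frac{G_*D}{\sqrt T}+O\Big(\frac{\Lambda D^2\sqrt{\tau\nu}}{T}\Big).$$
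Here $D$ is the initial distance to the comparator, $G_*$ is the root mean square gradient at the comparator, and $\Lambda$ is a smoothness constant. We also determine the minimax regret of deterministic first-order protocols in high dimension, up to an absolute constant. Finally, we show that no deterministic method that uses only the stale gradients of the original algorithm can avoid the factor $\sqrt\nu$.

## 1 Introduction

The features that describe a user are often held by several organizations that cannot pool them. The FDML system of Hu et al. [1] lets each party train its own block of a joint model while sharing one local prediction per sample. The parties run asynchronously, so each computes its partial gradient at its own stale view of the other blocks.

The main theorem of [1] bounds the average regret $R$ of this method on any sequence of smooth convex losses. Suppose there are $m$ parties, partial gradients are $L$-Lipschitz, gradients are bounded by $G$, iterates stay within $D$ of the optimum, and lags are at most $\nu$. For $T\ge\nu^2$ and the best learning rate, their proof gives
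$$R=O\Big(D\sqrt{(mG^2+m^{3/2}GDL\,\nu)/T}\Big).\tag{1}$$

Staleness multiplies the leading term of (1), and $\nu$ can be large. The server keeps the workers within $\tau$ iterations of each other, but it answers from a table of cached predictions. The entry of a slower worker dates from its previous visit to the sample. With $n$ samples, $\nu$ can therefore be of order $n$ even when $\tau$ is small.

How much of this cost is unavoidable? We look for a method with the following properties:

- Parties upload only local predictions, as in [1].
- The guarantee holds for every sample order and every pattern of lags, with no bound assumed on iterates or gradients.
- The leading term is that of synchronous SGD, including its constant.
- The cost of staleness is the smallest possible.

We give such a method, Hedged FDML, which makes two changes to the update. First, each party corrects an old stale gradient once the exact joint prediction for that iteration has reached the server. Second, each party adds a small, locally computed displacement to its parameters, which we call a hedge. The hedge lowers the linearized loss whenever the parameters move quickly, and only then can stale views be inaccurate.

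We prove three results, where $\Lambda=\sqrt m\,L$.

1. Hedged FDML satisfies $R\le G_*D/\sqrt T+3600\,\Lambda D^2\sqrt{\tau\nu}/T$ (Proposition 1).
2. For gradients bounded by $G$, the minimax average regret is of order
$$\frac{GD}{\sqrt T}+\min\Big\{\frac{\Lambda D^2\sqrt{\tau\nu}}{T},\ GD\sqrt{\frac\tau T}\Big\}$$
(Proposition 2).
3. With stale gradients alone, the worst-case regret is $\Omega(\min\{G,\Lambda D\}D\sqrt{\nu/T})$ (Proposition 3). So no sharper analysis or better learning rate can remove $\sqrt\nu$ from (1).

## 2 Related Work

**Feature Distributed Learning.** Chen et al. [2] and Gu et al. [3] analyze asynchronous learning on vertically partitioned data under random sampling. The closest result is that of Agarwal, Langford and Wei [4], who train a global model together with local ones. For independent samples and bounded gradients, they obtain a delay-free leading term and a delay term of order $(\tau/T)^{2/3}$. They do this by aligning the points at which all parties take gradients, and they report that they could not prove such a bound for misaligned updates. We allow misaligned views and arbitrary sample sequences, and for $\nu=\tau$ our delay term has order $\tau/T$.

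**Delayed Stochastic Gradients.** An additive delay term of order $\tau/T$ is known for SGD with unbiased gradients taken at a single delayed iterate. It was proved for quadratics by Arjevani, Shamir and Srebro [5], and in general by Stich and Karimireddy [6]. Dahan et al. [7] treat data-dependent delays. If samples are independent and only the final model matters, one can also use accelerated mini-batching [8]. These results rely on random sampling and do not bound the regret on an arbitrary sequence.

**Online Learning with Delays.** For arbitrary sequences whose feedback arrives $\tau$ iterations late, the optimal average regret has order $\sqrt{\tau/T}$ [9, 10]. Flaspohler et al. [11] and Hsieh et al. [12] improve on this when hints about the missing gradients are available. Without its hedges, our update is the optimistic delayed method of [11] with stale gradients as hints. Substituting the worst-case hint error into their bound gives a staleness term of order $(\tau\nu)^{1/3}T^{-2/3}$. That term is negligible for $T\gg(\tau\nu)^2$, while ours is negligible for $T\gg\tau\nu$.

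**Borrowed Tools.** Lemma 1 is a vector form of the pathwise Doob inequality of Acciaio et al. [13], and we do not claim it as new. The link between such inequalities and online learning is developed in [14, 15]. We also use virtual iterates [16, 6], interleaved learners [9], and the cancellation of errors by negative movement terms [17]. The lower bound $GD/\sqrt T$ is classical [18], as is the repetition of losses in lower bounds for delay [9, 10]. Our contributions are the use of Doob's inequality on two time scales to pay for staleness, and the coupled losses behind the two lower bounds.

## 3 Problem Formulation

We use the model of [1]. Party $j\in\{1,\dots,m\}$ holds the features $\xi_i^j$ of sample $i$ and a parameter block $x^j$, and $x=(x^1,\dots,x^m)$. All parties follow one sample schedule $i(1),\dots,i(T)$. The loss at iteration $t$ is
$$F_t(x)=\ell\Big(\sum_j\alpha^j(x^j,\xi^j_{i(t)}),\,y_{i(t)}\Big)+\sum_jz^j(x^j),$$
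where $\alpha^j$ is a local prediction, $y_i$ is a label known to all parties, and $z^j$ is a regularizer. Party $j$ can compute the partial gradient $\nabla^jF_t(x)$ from its own data and one scalar, the sum of the local predictions. This form of $F_t$ is needed only for the implementation. We translate coordinates so that the initial point is $0$.

Let $x_t^j$ be the block of party $j$ at its own iteration $t$, and let $x_t=(x_t^1,\dots,x_t^m)$. Two integers $1\le\tau\le\nu$ describe the asynchrony.

**The lag bound $\nu$.** At iteration $t$, party $j$ obtains the *stale gradient*
$$\tilde g_t^j=\nabla^jF_t(\tilde x_t(j)).$$
Block $j$ of the view $\tilde x_t(j)$ is $x_t^j$. Each other block $j'$ equals $x_s^{j'}$ for some $s\in\{1,\dots,T\}$ with $|s-t|\le\nu$. The index $s$ may depend on $t,j,j'$ and on the data. As in [1], it may exceed $t$, since party $j'$ may be ahead.

**The clock gap $\tau$.** A party completes iteration $t$ only after all parties have sent their predictions for iteration $t-\tau$. It can then compute its block of the *exact gradient* $g_{t-\tau}$, where
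$$g_t=\nabla F_t(x_t).$$

Hu et al. use the symbol $\tau$ for both bounds. We write $e_t=g_t-\tilde g_t$. Quantities whose index is out of range are zero.

## 4 Hedged SGD for FDML

### 4.1 The Synchronous Algorithm

Synchronous SGD would use the iterates $w_t=-\eta\sum_{s<t}g_s$. Expanding $\|w_{t+1}-u\|^2$ and summing shows that, for any vectors $g_t$ and $u$,
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2.\tag{2}$$
We aim for nearly the same inequality with iterates that can be computed asynchronously.

### 4.2 The Asynchronous Algorithm

The update of [1] is $x_{t+1}^j=x_t^j-\eta_t\tilde g_t^j$. To describe ours, consider a list of vectors $v_1,\dots,v_p$ with partial sums $S_0=0,S_1,\dots,S_p$. Its *peak* is $\mu=\max_i\|S_i\|$, and its *hedge* is
$$\mathsf h(v_1,\dots,v_p)=\big(2\|S_p\|-\mu\big)\frac{S_p}{\|S_p\|}.$$
The hedge is $0$ if $S_p=0$, in particular for the empty list.

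We group the iterations as follows:

- The $k$th *window* is $W_k=\{(k-1)\tau+1,\dots,k\tau\}$.
- Consecutive groups of $\lceil\nu/\tau\rceil$ windows form *phases*. A full phase has between $\nu$ and $2\nu$ iterations.
- Within a phase, the even-numbered windows form one *chain* and the odd-numbered windows form another.

The last window and phase are cut off at $T$. Let $U_k^j=\sum_{t\in W_k}g_t^j$. For $t\in W_k$, party $j$ forms a short hedge and a long hedge:
$$h_t^j=\mathsf h\big(\tilde g_s^j:\ s\in W_k,\ s<t\big),\qquad \bar h_k^j=\mathsf h\big(U_{k'}^j:\ k'<k,\ k'\text{ in the chain of }k\big).$$
With learning rate $\eta$ and hedge weight $\beta$, its parameters are
$$x_t^j=-\eta\Big(\sum_{s<t-\tau}g_s^j+\sum_{s=t-\tau}^{t-1}\tilde g_s^j+\beta h_t^j+\frac\beta8\,\bar h_k^j\Big).\tag{3}$$

The long hedge involves only windows $k'\le k-2$, whose iterations satisfy $s<t-\tau$. Hence party $j$ knows every term of (3) at the end of its iteration $t-1$.

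## 5 Distributed Implementation

### 5.1 Implementation

The server keeps the table $A_{i,j}$ of latest local predictions, as in [1]. It also keeps the sum $C_t$ of the predictions sent for iteration $t$.

> **Algorithm 1: Hedged FDML**
>
> **Server.** Fill $A$ with the predictions of the initial model, and set all $C_t:=0$.
> - On a push $(j,t,c)$, set $A_{i(t),j}:=c$ and $C_t:=C_t+c$.
> - On a pull $(j,t)$, wait until every worker has pushed iteration $t-\tau$. Return $\sum_{j'}A_{i(t),j'}$ and $C_{t-\tau}$.
>
> **Worker $j$.** For $t=1,\dots,T$:
> 1. Push $\alpha^j(x_t^j,\xi^j_{i(t)})$, then pull.
> 2. Compute $\tilde g_t^j$ from the first scalar and, if $t>\tau$, compute $g_{t-\tau}^j$ from the second.
> 3. If $t<T$, compute $x_{t+1}^j$ by (3).

Each hedge needs only a running sum and a running peak. A worker stores its last $\tau$ iterates and a constant number of other vectors.

If each epoch is a permutation of the $n$ samples, Algorithm 1 satisfies the lag bound with $\nu=2n+\tau$. Indeed, any $2n$ consecutive iterations visit every sample, and no worker is more than $\tau+1$ pushes ahead of another.

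### 5.2 Privacy

Features and parameters stay with their owners, and each worker still uploads one local prediction per iteration. The only new message is the aggregate $C_{t-\tau}$, which is the quantity a synchronous server would return. We make no differential privacy claim.

## 6 Convergence Analysis

For a comparator $u$, define the average regret
$$R(u)=\frac1T\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big).$$
The regret in [1] is $R(x_*)$, where $x_*$ minimizes $\sum_tF_t$. We keep two of the assumptions made there.

**Assumption 1.**

1. Each $F_t$ is differentiable, and $\|\nabla^jF_t(x)-\nabla^jF_t(x')\|\le L_j\|x-x'\|$ for all $x,x'$ and $j$.
2. Each $F_t$ is convex.

Let $\Lambda=(\sum_jL_j^2)^{1/2}>0$. The full gradient $\nabla F_t$ is then $\Lambda$-Lipschitz.

**Proposition 1.** *Let Assumption 1 hold, and run (3) with $\eta>0$ and $\beta=1200\,\eta\Lambda\sqrt{\tau\nu}\le1$. For every loss sequence, every pattern of lags and every $u$,*
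$$T\,R(u)\le\frac{\|u\|^2}{2\eta}+\frac{\eta(1+5\beta)}2\sum_{t=1}^T\|\nabla F_t(u)\|^2.\tag{4}$$
*In particular, suppose $\|u\|\le D$ and $\frac1T\sum_t\|\nabla F_t(u)\|^2\le G_*^2$. Then the choice $\eta=\min\{D/(G_*\sqrt T),\ 1/(1200\Lambda\sqrt{\tau\nu})\}$ gives*
$$R(u)\le\frac{G_*D}{\sqrt T}+\frac{3600\,\Lambda D^2\sqrt{\tau\nu}}{T}.\tag{5}$$

**Proof.** See Appendix A.1.

Unlike (1), the leading term of (5) contains neither the staleness nor the number of parties. Under the assumptions of [1] we may take $G_*\le G$. If $x_*$ minimizes every $F_t$, then $G_*=0$ and the rate is $O(1/T)$.

We now turn to optimality. Let $\mathcal F$ be the class of functions that satisfy Assumption 1 with all $L_j=L$ and have gradient norm at most $G$ everywhere. Thus $\Lambda=\sqrt m\,L$.

A *protocol* is any deterministic rule that computes $x_t^j$ from two sources: the party's own stale gradients $\tilde g_1^j,\dots,\tilde g_{t-1}^j$, and the complete record of the iterations $s<t-\tau$. This record includes the functions $F_s$ and all parties' iterates and gradients. Let $\mathcal R$ be the infimum, over protocols, of the worst-case $R(u)$ over losses in $\mathcal F$, lags bounded by $\nu$, and $\|u\|\le D$.

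**Proposition 2.** *Let $m\ge2$ and $1\le\tau\le\nu\le T$, and let each block have dimension at least $T$. Put $B=\min\{\Lambda D^2\sqrt{\tau\nu},\ GD\sqrt{\tau T}\}$. Then*
$$\max\Big\{GD\sqrt T,\ \frac B{34}\Big\}\le T\,\mathcal R\le GD\sqrt T+3600\,B.$$

**Proof.** See Appendix A.2.

When the first entry of $B$ is the smaller one, Hedged FDML attains the upper bound. Otherwise it suffices to discard the stale gradients and wait for the exact ones.

The last result shows that stale gradients alone are not enough. Call a method *stale-only* if $x_t$ is a deterministic function of $\tilde g_1,\dots,\tilde g_{t-1}$. This covers the update of [1] with any learning rates, and its momentum and adaptive variants. It even lets the parties pool their stale gradients instantly.

**Proposition 3.** *Let $m\ge2$ and $1\le\nu\le T$, with blocks of any positive dimension. For every stale-only method there are losses in $\mathcal F$, lags bounded by $\nu$, and a comparator with $\|u\|\le D$ such that*
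$$R(u)\ge10^{-4}\min\{G,\Lambda D\}\,D\sqrt{\nu/T}.$$

**Proof.** See Appendix A.3.

Up to constants, both staleness lower bounds also hold against a global minimizer $x_*$. This is shown at the end of the Appendix.

## 7 Conclusions

We have shown that staleness need only add a lower-order term to the regret of feature distributed learning, for any order of the samples. The term is governed by the geometric mean of the clock gap and the lag bound, and this dependence is optimal. A delayed correction and two local hedges achieve it, while no stale-only method can.

The results have some limits. The constants in the staleness terms are not optimized, and we report no experiments. The algorithm needs upper bounds on $\Lambda$, $\tau$ and $\nu$, and its tuned learning rate uses $T$. The lower bounds concern deterministic methods with the information described in Section 6. They range over all losses in $\mathcal F$ and all bounded lags, so particular models or schedules may allow better rates.

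## References

[1] Y. Hu, D. Niu, J. Yang, S. Zhou. FDML: A collaborative machine learning framework for distributed features. KDD 2019. arXiv:1812.06415.

[2] T. Chen, X. Jin, Y. Sun, W. Yin. VAFL: A method of vertical asynchronous federated learning. arXiv:2007.06081.

[3] B. Gu, A. Xu, Z. Huo, C. Deng, H. Huang. Privacy-preserving asynchronous federated learning algorithms for multi-party vertically collaborative learning. arXiv:2008.06233.

[4] A. Agarwal, J. Langford, C.-Y. Wei. Federated residual learning. arXiv:2003.12880.

[5] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT 2020.

[6] S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.

[7] T. Dahan, R. Reshef, S. Goldstein, K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043.

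[8] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

[9] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[10] J. Langford, A. Smola, M. Zinkevich. Slow learners are fast. NeurIPS 2009.

[11] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, L. Mackey. Online learning with optimism and delay. ICML 2021.

[12] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. JMLR, 2022.

[13] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. Annals of Applied Probability, 2013.

[14] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT 2017.

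[15] D. Foster, A. Rakhlin, K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. COLT 2018.

[16] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization, 2017.

[17] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.

[18] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT 2008.

[19] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## Appendix

### A.1 Proof of Proposition 1

We first prove two lemmas. The first shows that a hedge earns the square of the peak.

**Lemma 1.** *Let $v_1,\dots,v_p$ have peak $\mu$, and let $h_i=\mathsf h(v_1,\dots,v_{i-1})$. Then $\|h_i\|\le\mu$ for all $i$, and*
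$$\sum_{i=1}^p\langle v_i,h_i\rangle\ge\frac{\mu^2}4-\sum_{i=1}^p\|v_i\|^2.$$

**Proof.** Let $\mu_i=\max_{i'\le i}\|S_{i'}\|$ and $d_i=\mu_i-\|S_i\|$. Let $\hat S_i=S_i/\|S_i\|$, with $\hat S_i=0$ if $S_i=0$. Then $h_i=S_{i-1}-d_{i-1}\hat S_{i-1}$, and $\|h_i\|\le\big|2\|S_{i-1}\|-\mu_{i-1}\big|\le\mu$.

Since $\|S_i\|\ge\langle\hat S_{i-1},S_i\rangle=\|S_{i-1}\|+\langle\hat S_{i-1},v_i\rangle$, we have
$$d_i=(\mu_{i-1}-\|S_i\|)_+\le\big|d_{i-1}-\langle\hat S_{i-1},v_i\rangle\big|.$$
Squaring and adding the expansion of $\|S_{i-1}+v_i\|^2$ gives
$$d_i^2+\|S_i\|^2\le d_{i-1}^2+\|S_{i-1}\|^2+2\langle v_i,h_i\rangle+2\|v_i\|^2.$$
Sum over $i$ and use $d_p^2+\|S_p\|^2\ge(d_p+\|S_p\|)^2/2=\mu^2/2$. $\square$

We define three arrays of nonnegative numbers.

- $M_k^j$ is the peak of $(\tilde g_t^j)_{t\in W_k}$.
- $N_{l,0}^j$ and $N_{l,1}^j$ are the peaks of $(U_k^j)$ along the two chains of phase $l$.
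- $E_k^j=\big(\tau\sum_{t\in W_k}\|e_t^j\|^2\big)^{1/2}$. By Cauchy–Schwarz, $\sum_{t\in W_k}\|e_t^j\|\le E_k^j$.

Let $M$, $N$ and $E$ be the Euclidean norms of these arrays over all their indices, and let $Z^2=M^2+N^2/4$. Note that $E^2=\tau\sum_t\|e_t\|^2$. The second lemma bounds the staleness errors by the peaks.

**Lemma 2.** $E\le\beta Z/40$.

**Proof.** Let $t_l$ be the first iteration of phase $l$. For $t\in W_k$ in phase $l$, (3) can be written as
$$\frac{w_{t_l}^j-x_t^j}\eta=\sum_{k'<k\text{ in phase }l}U_{k'}^j+\sum_{s\in W_k,\,s<t}\tilde g_s^j-\sum_{s=t-\tau}^{(k-1)\tau}e_s^j+\beta h_t^j+\frac\beta8\bar h_k^j.$$
The first sum consists of one partial sum from each chain. The third runs over part of $W_{k-1}$. By Lemma 1 and $\beta\le1$,
$$\|x_t^j-w_{t_l}^j\|\le\rho_l^j:=\eta\Big(\frac98\big(N_{l,0}^j+N_{l,1}^j\big)+\max_{k\text{ in phase }l}\big(2M_k^j+E_{k-1}^j\big)\Big).$$
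For consecutive phases we also have
$$\|w_{t_{l+1}}^j-w_{t_l}^j\|\le\omega_l^j:=\eta\big(N_{l,0}^j+N_{l,1}^j\big).$$
A maximum of squares is at most their sum. So, as arrays indexed by $(l,j)$,
$$\|\rho\|\le\eta\big(\tfrac98\sqrt2\,N+2M+E\big),\qquad\|\omega\|\le\sqrt2\,\eta N.$$

If $t$ is in phase $l$ and $|s-t|\le\nu$, then $s$ is in phase $l-1$, $l$ or $l+1$. Hence
$$\|x_s^j-x_t^j\|\le\Delta_l^j:=\rho_{l-1}^j+2\rho_l^j+\rho_{l+1}^j+\omega_{l-1}^j+\omega_l^j.$$
Every view at iteration $t$ is thus within distance $(\sum_j(\Delta_l^j)^2)^{1/2}$ of $x_t$. Assumption 1 gives $\|e_t\|^2\le\Lambda^2\sum_j(\Delta_l^j)^2$. A phase has at most $2\nu$ iterations, so
$$E\le\Lambda\sqrt{2\tau\nu}\,\|\Delta\|\le\Lambda\sqrt{2\tau\nu}\,\big(4\|\rho\|+2\|\omega\|\big)\le\frac\beta{1200}(13N+12M+6E).$$
By Cauchy–Schwarz, $13N+12M\le\sqrt{26^2+12^2}\,Z\le29Z$. Therefore $E\le29\beta Z/1194\le\beta Z/40$. $\square$

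We now bound the regret. Let $\Gamma=\sum_t\|g_t\|^2$. By (3), for $t\in W_k$,
$$x_t=w_t+\eta\sum_{s=t-\tau}^{t-1}e_s-\eta\beta h_t-\frac{\eta\beta}8\bar h_k.$$
Combining this with (2) and exchanging the order of one double sum, we get
$$\sum_t\langle g_t,x_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\Gamma+\eta\Big(I_1+\beta I_2+\frac\beta8I_3\Big),\tag{6}$$
where
$$I_1=\sum_s\Big\langle e_s,\sum_{t=s+1}^{s+\tau}g_t\Big\rangle,\qquad I_2=-\sum_t\langle g_t,h_t\rangle,\qquad I_3=-\sum_k\langle U_k,\bar h_k\rangle.$$

*The first term.* For $s\in W_k$, the range $s+1,\dots,s+\tau$ is a final part of $W_k$ followed by an initial part of $W_{k+1}$. Writing $g_t=\tilde g_t+e_t$ gives
$$I_1\le\sum_{k,j}E_k^j\big(2M_k^j+M_{k+1}^j+E_k^j+E_{k+1}^j\big)\le3EM+2E^2.$$

*The second term.* Write $g_t=\tilde g_t+e_t$ again, and apply Lemma 1 to each window and party:
$$I_2\le\sum_t\|\tilde g_t\|^2-\frac{M^2}4+\sum_{k,j}E_k^jM_k^j\le2\Gamma+2E^2-\frac{M^2}4+EM.$$

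*The third term.* Apply Lemma 1 to each chain and party, and use $\|U_k^j\|\le M_k^j+E_k^j$:
$$I_3\le\sum_k\|U_k\|^2-\frac{N^2}4\le(M+E)^2-\frac{N^2}4.$$

Adding the three bounds and using $\beta\le1$, we obtain
$$I_1+\beta I_2+\frac\beta8I_3\le2\beta\Gamma+\frac{17}4EM+\frac{33}8E^2-\frac\beta8Z^2.$$
By Lemma 2 and $M\le Z$, the last three terms sum to at most $\beta Z^2\big(\frac{17}{160}+\frac{33}{12800}-\frac18\big)\le0$. So (6) becomes
$$\sum_t\langle g_t,x_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac{\eta(1+4\beta)}2\,\Gamma.\tag{7}$$

A convex function with $\Lambda$-Lipschitz gradient satisfies [19, Theorem 2.1.5]
$$F_t(x_t)-F_t(u)\le\langle g_t,x_t-u\rangle-\frac1{2\Lambda}\|g_t-\nabla F_t(u)\|^2.\tag{8}$$
Young's inequality gives
$$\|g_t\|^2\le(1+\beta/5)\|\nabla F_t(u)\|^2+(1+5/\beta)\|g_t-\nabla F_t(u)\|^2.$$
We have $(1+4\beta)(1+\beta/5)\le1+5\beta$ and $\eta(1+4\beta)(1+5/\beta)\le30\eta/\beta\le1/\Lambda$. Summing (8) and inserting (7) therefore proves (4).

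For the stated learning rate,
$$\frac{D^2}{2\eta}\le\frac{G_*D\sqrt T}2+600\Lambda D^2\sqrt{\tau\nu},\qquad\frac{\eta G_*^2T}2\le\frac{G_*D\sqrt T}2,$$
and
$$\frac52\beta\eta G_*^2T=3000\Lambda\sqrt{\tau\nu}\,\eta^2G_*^2T\le3000\Lambda D^2\sqrt{\tau\nu}.$$
Adding these and dividing by $T$ gives (5). $\blacksquare$

### A.2 Proof of Proposition 2

**The upper bound.** If $B=\Lambda D^2\sqrt{\tau\nu}$, apply (5) with $G_*=G$. Otherwise use delayed gradient descent [10], $x_t=-\eta\sum_{s<t-\tau}g_s$. Here $\|x_t-w_t\|\le\eta\tau G$, so convexity and (2) give
$$TR(u)\le\frac{D^2}{2\eta}+\eta\Big(\tau+\frac12\Big)G^2T.$$
For the best $\eta$ this equals $GD\sqrt{(2\tau+1)T}\le\sqrt3\,B$.

**The lower bound $GD\sqrt T$.** Let $x^1[t]$ denote coordinate $t$ of the first block. Choose $\epsilon_t\in\{\pm1\}$ with $\epsilon_tx_t^1[t]\ge0$, and let $F_t(x)=G\epsilon_tx^1[t]$. The protocol's losses are nonnegative. The comparator with $u^1[t]=-\epsilon_tD/\sqrt T$, and zeros elsewhere, has total loss $-GD\sqrt T$.

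**Reduction to two groups.** This reduction is also used in A.3. Let $p=\lfloor m/2\rfloor\ge m/3$. Parties $1,\dots,p$ form the first group, and parties $p+1,\dots,2p$ form the second.

Let $\mathbf a_i$ be the vector with entry $p^{-1/2}$ in coordinate $i$ of each block of the first group, and zeros elsewhere. Define $\mathbf b_i$ in the same way for the second group. These vectors are orthonormal. Let $f$ be a convex, $G$-Lipschitz function of the coordinates $\langle\mathbf a_i,x\rangle$ and $\langle\mathbf b_i,x\rangle$, with $(\Lambda/2)$-Lipschitz gradient. As a function of $x$ it belongs to $\mathcal F$, because its partial gradients have Lipschitz constant at most $\Lambda/(2\sqrt p)\le L$.

Each loss will be a function $f_t(a,b)$ of one coordinate of each kind. Write $(a_t,b_t)$ for their values at $x_t$.

Divide time into *periods* of equal length at most $\nu$, and use the zero loss after the last full period. The first group sees the blocks of the second group as they were at the first iteration of the current period. All other lags are zero. Write $\bar b_t$ for the value of $b$ at that first iteration. The stale gradients of the two groups are then determined by
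$$\partial_af_t(a_t,\bar b_t)\qquad\text{and}\qquad\partial_bf_t(a_t,b_t),\tag{9}$$
respectively. A party in neither group receives zero.

Let $\phi_c$ be the Huber function, defined by $\phi_c(0)=0$ and $\phi_c'(z)=\max\{-c,\min\{z,c\}\}$. It is convex and nonnegative, and its derivative is $1$-Lipschitz.

**The lower bound $B/34$.** Let $q=\lfloor\nu/\tau\rfloor$, and let each period consist of $q$ windows. Its length satisfies $\nu/2\le q\tau\le\nu$. There are $K=\lfloor T/(q\tau)\rfloor\ge T/(2\nu)$ full periods. Set
$$r=\frac D{\sqrt{2K}},\qquad r'=\frac r{\sqrt q},\qquad\lambda=\frac16\min\Big\{\Lambda,\ \frac GD\sqrt{\frac T\nu}\Big\}.$$
Then $r\le D\sqrt{\nu/T}$, so $6\lambda r\le G$.

In a window $W_k$ that lies in period $l$, use $a=\langle\mathbf a_k,x\rangle$ and $b=\langle\mathbf b_l,x\rangle$. The value $\bar b=\bar b_t$ is determined before the first loss of the period is chosen. Pick $b_l^*\in\{\pm r\}$ with $|b_l^*-\bar b|\ge r$. For a sign $\epsilon_k$ fixed below, let
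$$f_t(a,b)=\begin{cases}\lambda\,\phi_{3r}\Big(a+\epsilon_kr\,\dfrac{b-b_l^*}{b_l^*-\bar b}\Big)+\lambda\epsilon_kra&\text{if }|a_t|\le2r,\\[2mm]\lambda r\operatorname{sgn}(a_t)\,a&\text{otherwise.}\end{cases}$$
This function is convex. Its gradient has norm at most $(3\sqrt2+1)\lambda r\le6\lambda r$ and is $2\lambda$-Lipschitz. So the loss is in $\mathcal F$.

In the first case, $|a_t-\epsilon_kr|\le3r$, and the first group observes
$$\partial_af_t(a_t,\bar b)=\lambda(a_t-\epsilon_kr)+\lambda\epsilon_kr=\lambda a_t.$$
In the second case it observes $\lambda r\operatorname{sgn}(a_t)$. Neither value involves $\epsilon_k$. Moreover, for $t\in W_k$, all iterations $s<t-\tau$ precede $W_k$. By induction on $t$, the values $(a_t)_{t\in W_k}$ are the same for both signs. We may therefore fix $\epsilon_k$ so that
$$\epsilon_k\sum_{t\in W_k:\ |a_t|\le2r}a_t\ge0.\tag{10}$$

Take $u=\sum_lb_l^*\mathbf b_l-r'\sum_k\epsilon_k\mathbf a_k$. Then $\|u\|^2=Kr^2+Kq(r')^2=D^2$. In the first case, the regret of iteration $t$ is at least
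$$\lambda\epsilon_kra_t+\lambda rr'-\frac{\lambda(r')^2}2\ge\lambda\epsilon_kra_t+\frac{\lambda rr'}2.$$
In the second case it is at least $\lambda r(2r-r')\ge\lambda rr'$. Summing and using (10),
$$TR(u)\ge Kq\tau\,\frac{\lambda rr'}2=\frac{\lambda D^2\tau\sqrt q}4\ge\frac{\lambda D^2\sqrt{\tau\nu}}{4\sqrt2}=\frac B{24\sqrt2}\ge\frac B{34}.\qquad\blacksquare$$

### A.3 Proof of Proposition 3

We build two loss sequences that produce the same stale gradients. The first penalizes a method that moves little, and the second penalizes a method that moves much.

Use the reduction of A.2 with $a=\langle\mathbf a_1,x\rangle$, $b=\langle\mathbf b_1,x\rangle$ and periods of length $\nu$. There are $K=\lfloor T/\nu\rfloor\ge T/(2\nu)$ full periods, and all sums over $t$ run over these. Set
$$r=\frac D3,\qquad\lambda=\frac17\min\Big\{\Lambda,\frac GD\Big\},\qquad\gamma=\frac{\lambda r}{16}.$$

**The feedback.** Call iteration $t$ *inner* if $|b_t|\le r$, and *outer* otherwise. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_K$. In period $l$, prescribe the two values in (9) to be $0$ and
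$$c_t=\gamma\big(\epsilon_l+4\operatorname{sgn}(b_t)\,\mathbf 1\{t\text{ is outer}\}\big).$$
Since the method is stale-only, the signs determine its trajectory.

Let $\pi_t$ be the projection of $\bar b_t$ onto $[-r,r]$, and let $\delta_t=|b_t-\pi_t|$. Put $V=\mathbb E\sum_{t\text{ inner}}\delta_t$, and let $J$ be the number of outer iterations.

For $t$ in period $l$, $\pi_t$ depends only on earlier signs. Hence $\mathbb E[\epsilon_lb_t]=\mathbb E[\epsilon_l(b_t-\pi_t)]\ge-\mathbb E\delta_t$. For outer $t$ we have $\delta_t\le2|b_t|$, so $4|b_t|-\delta_t\ge2r$. It follows that
$$\mathbb E\sum_tc_tb_t\ge-\gamma V+2\gamma r\,\mathbb EJ.\tag{11}$$

**The first sequence.** Let $f_t(a,b)=c_tb$, which produces the prescribed feedback. Take $u=b^*\mathbf b_1$ with $b^*=-\frac r2\operatorname{sgn}(\sum_l\epsilon_l)$. Then
$$-b^*\sum_tc_t\ge\frac{\gamma r\nu}2\Big|\sum_l\epsilon_l\Big|-2\gamma rJ.$$
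The sum of the signs has second moment $K$ and fourth moment at most $3K^2$. Hölder's inequality then gives $\mathbb E|\sum_l\epsilon_l|\ge\sqrt{K/3}$. By (11), the average regret $R_1$ on this sequence satisfies
$$T\,\mathbb ER_1\ge\frac{\gamma r}{2\sqrt6}\sqrt{\nu T}-\gamma V.\tag{12}$$

**The second sequence.** Draw $(a^*,b^*)$ uniformly from $\{\pm2r\}^2$, independently of the signs. Take $u=a^*\mathbf a_1+b^*\mathbf b_1$, so $\|u\|\le D$. Call an inner iteration *active* if
$$|a_t-a^*|\ge2r\qquad\text{and}\qquad b^*(b_t-\bar b_t)\ge0.$$
Given the signs, each inner iteration is active with probability at least $1/4$.

For active $t$, put $\theta_t=(b_t-b^*)/(a_t-a^*)$, so that $|\theta_t|\le3/2$, and let
$$f_t(a,b)=c_tb+\lambda\phi_r\big(b-b_t-\theta_t(a-a_t)\big)+\lambda\theta_t\,\phi_r'(\bar b_t-b_t)\,a.$$
For all other $t$, let $f_t(a,b)=c_tb$.

These functions are convex. Their gradients have norm at most $5\gamma+\frac{\sqrt{13}}2\lambda r+\frac32\lambda r\le4\lambda r\le G$, and Lipschitz constant at most $\frac{13}4\lambda\le\Lambda/2$. Both sequences therefore lie in $\mathcal F$. Differentiating gives $\partial_af_t(a_t,\bar b_t)=0$ and $\partial_bf_t(a_t,b_t)=c_t$, so the feedback and the trajectory are unchanged.

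The Huber term vanishes at both $(a_t,b_t)$ and $(a^*,b^*)$. The regret of an active iteration is thus
$$c_t(b_t-b^*)+\lambda(b_t-b^*)\,\phi_r'(\bar b_t-b_t).$$
Both $b_t-b^*$ and $\bar b_t-b_t$ have the sign of $-b^*$, unless the latter is zero. Also $|b_t-b^*|\ge r$ and $\delta_t\le\min\{|\bar b_t-b_t|,2r\}$. So the second summand is at least $\lambda r\delta_t/2=8\gamma\delta_t$. Since $\mathbb E[c_tb^*]=0$, inequality (11) shows that the average regret $R_2$ satisfies
$$T\,\mathbb ER_2\ge-\gamma V+\frac14\cdot8\gamma V=\gamma V.\tag{13}$$

Add (12) and (13). For one of the two sequences and some outcome of the random choices,
$$TR(u)\ge\frac{\gamma r}{4\sqrt6}\sqrt{\nu T}=\frac{\min\{\Lambda D,G\}\,D}{4032\sqrt6}\sqrt{\nu T}.$$
Since $4032\sqrt6<10^4$, the proposition follows. $\blacksquare$

**Remark (bounded iterates).** On these sequences, the update of [1] keeps $a_t=0$ and $|b_t|\le r+5\gamma\max_s\eta_s$, because $c_t$ has the sign of $b_t$ at outer iterations. The lower bound is therefore not caused by unbounded iterates.

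**Remark (global minimizers).** Consider the construction for $B/34$ or the one for Proposition 3. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf a_i,\mathbf b_i$. The losses depend only on $\Pi x$ and are $6\lambda r$-Lipschitz, with $6\lambda r\le G$ and $r\le D$.

In a run of $2T$ iterations, use the construction for the first half. For the second half, use the loss $\lambda\phi_{6r}(\|\Pi x-u\|)$, which is in $\mathcal F$. It is minimized at $u$, so the total regret against $u$ does not decrease.

When $\|\Pi x-u\|>6r$, moving $\Pi x$ toward $u$ does not increase the sum of all $2T$ losses. That sum therefore has a global minimizer $x_*$ with $\|x_*\|\le D+6r\le7D$. The regret against $x_*$ is at least the regret against $u$.
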